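# A Cube-Root Law for Calibration Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax calibration distance in sequential binary prediction is $\Theta(\sqrt T)$, and announcing the true probabilities typically incurs the same order. We show that this rate can be beaten on broad classes of unknown sources, and we determine by how much. If the outcome probabilities follow one of $N\ge 3T$ sequences fixed before play, the optimal expected distance for the hardest such model is $\widetilde\Theta(\min\{(T\log N)^{1/3},\sqrt T\})$. The upper bound follows from an oracle inequality that allows features, misspecification, and adaptive adversaries. If the probabilities switch at most $k$ times and have total variation at most $V$, the optimal distance is $\widetilde\Theta(\min\{(kT)^{1/3},V^{2/3}T^{1/3},\sqrt T\})$, and one forecaster attains it for all $k$ and $V$. The lower bounds need only independent outcomes. The known exponents $1/3$ and $1/2$ are the two ends of this tradeoff.

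## 1 Introduction

Probability forecasts are calibrated if each announced value matches the frequency of the event on the rounds where it was used [9]. Calibration distance, due to Błasiok, Gopalan, Hu, and Nakkiran [6], measures how far the forecasts must move for this to hold exactly.

Its worst-case order is now known. Qiao and Zheng placed it between $T^{1/3}$ and $\sqrt T$ [19]. The paper *Minimax Calibration Distance under Simultaneous Play* proved $\Omega(\sqrt T)$ with an adversary that resets the outcome probability in every round [16]. Ji and Gu obtained the same order for adaptive and oblivious adversaries [13].

Sampling noise does not explain this square root. On coin flips known to be fair, a forecaster can reach polylogarithmic distance by slightly biasing its forecasts [19]. This leaves most statistical settings undecided, including regression models, change points, and drift. We ask how complex a source must be to force a given distance.

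**Our results.** Up to logarithms, complexity $K$ forces distance at most $(KT)^{1/3}$, and can force that much until $K$ reaches $\sqrt T$. Our main upper bound takes $K$ to be the description length of a candidate probability sequence plus its total squared error. A well-specified model with $d$ parameters therefore allows distance $\widetilde O((dT)^{1/3})$. Every regression class with metric entropy $O(\varepsilon^{-\alpha})$, $\alpha<2$, allows a polynomial improvement on $\sqrt T$.

The matching lower bound uses independent outcomes with $O(K)$ change points. We also give a deterministic forecaster that needs no model and has a guarantee on each outcome string. After randomized rounding, it is optimal up to logarithms for every budget of switches and variation. To our knowledge, earlier bounds below $\sqrt T$ concerned only particular distributions known to the forecaster.

**Proof ideas.** In the lower bound, each jump of the probability is preceded by a tilt in the same direction, too weak to be detected reliably. Ignoring the tilts leaves a residual that an affine witness collects. Responding to them means paying for many false alarms.

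For the main upper bound, we add linear feedback to a hint. While the hint is not revised, the feedback keeps the noise small in all relevant directions. An offset chosen at each revision makes the errors of successive periods add in squares. A lazy form of exponential weights supplies an accurate hint with few revisions. The model-free forecaster instead performs a binary search for a moving target.

## 2 Protocols and main results

Throughout, the horizon $T\ge2$ is known. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log T$.

### 2.1 Calibration distance

For forecasts $p\in[0,1]^T$ and outcomes $y\in\{0,1\}^T$, let
$$
\mathrm{CalDist}(p,y):=\min\Big\{\|p-z\|_1:\ z\in[0,1]^T,\ \sum_{t:z_t=u}(y_t-u)=0\text{ for all }u\Big\}.
$$
A *witness* is a 1-Lipschitz function $f:[0,1]\to[-1,1]$. The smooth calibration error [14] is
$$
\mathrm{smCE}(p,y):=\sup_{f\text{ witness}}\ \sum_t f(p_t)(y_t-p_t).
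$$

### 2.2 Sources and models

Let $\mathcal F_t$ describe everything that has happened through round $t$. A *source* draws $y_t$ with an $\mathcal F_{t-1}$-measurable mean $q_t$. At the same time, the forecaster chooses $p_t$ from the observed past and a fresh coin. This coin is independent of $\mathcal F_{t-1}$ and $y_t$. The forecaster is not told $q_t$.

Every adversary under simultaneous play is a source. When $q$ equals a fixed sequence $\theta$, the outcomes are independent and we write $\mathbb E_\theta$. A *switch* is a round with $q_{t+1}\ne q_t$, and the *total variation* is $\sum_t|q_{t+1}-q_t|$.

A *model* is a finite family $\Theta$ of sequences in $[0,1]^T$, fixed before play, with a positive prior $\pi$. The coordinates $\theta_t$ need not be revealed before round $t$. For example, $\theta_t$ may be a regression function evaluated at the $t$th term of an arbitrary feature sequence fixed in advance. The complexity of a source relative to the model is
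$$
\mathcal R:=1+\mathbb E\min_{\theta\in\Theta}\Big\{\log\frac1{\pi(\theta)}+\sum_t(q_t-\theta_t)^2\Big\}. \tag{2.1}
$$

### 2.3 Main theorems

**Theorem 2.1 (Cube-root upper bound).** *For every model there is a forecaster that satisfies, against every source,*
$$
\mathbb E\,\mathrm{CalDist}(p,y)\le C\,(T\mathcal R)^{1/3}\log^2T .
$$

Infinite classes are handled by covering. A bounded, Lipschitz-parametrized family of dimension $d$ that contains the true means gives $\mathcal R=O(d\log T)$. Sup-norm metric entropy $O(\varepsilon^{-\alpha})$ gives distance $\widetilde O(T^{(2+2\alpha)/(6+3\alpha)})$, whose exponent is below $1/2$ for $\alpha<2$.

A one-element model gives $\widetilde O(T^{1/3})$ on every independent source with known means. By contrast, announcing those means costs $\Omega(\sqrt T)$ whenever they are bounded away from 0 and 1.

**Theorem 2.2 (Cube-root lower bound).** *Let $1\le\kappa\le\sqrt T$ be an integer. There is a family $\Theta$ of at most $(3T)^\kappa$ sequences, each with at most $2\kappa$ switches and total variation at most $\sqrt\kappa$, such that every forecaster satisfies*
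$$
\max_{\theta\in\Theta}\ \mathbb E_\theta\,\mathrm{CalDist}(p,y)\ge2^{-18}(\kappa T)^{1/3}.
$$

For the model-free result, define
$$
\Gamma(y):=\inf\ b\Big(m+\sum_{t<T}\min\{|r_{t+1}-r_t|,1/m\}\Big). \tag{2.2}
$$
The infimum is over integers $m\ge1$, reals $b\ge1$, and $r\in\mathbb R^T$ such that
$$
\Big|\sum_{t\in I}(y_t-r_t)\Big|\le b\quad\text{for every interval }I\text{ of rounds}. \tag{2.3}
$$
Taking $r=y$ shows that $\Gamma(y)\le2\sqrt s+1$ if $y$ changes value $s$ times. In particular, $\Gamma(y)\le2\sqrt T+1$.

**Theorem 2.3 (Pathwise bound).** *There is a deterministic forecaster with $\mathrm{smCE}(p,y)\le C\,\Gamma(y)\log^2T$ for every $y\in\{0,1\}^T$.*

**Corollary 2.4 (Minimax rates).**

*(i) For $N\ge3T$,*
$$
\sup_{|\Theta|\le N}\ \inf_{\text{forecaster}}\ \max_{\theta\in\Theta}\ \mathbb E_\theta\,\mathrm{CalDist}=\widetilde\Theta\big(\min\{(T\log N)^{1/3},\sqrt T\}\big).
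$$

*(ii) For $k\ge2$ and $V\ge1$, the minimax expected distance over sources with at most $k$ switches and total variation at most $V$ is*
$$
\widetilde\Theta\big(\min\{(kT)^{1/3},\,V^{2/3}T^{1/3},\,\sqrt T\}\big).
$$
*The rate is the same for fixed and adaptive means. A single forecaster attains it without knowing $k$ or $V$.*

*Remark 2.5.* The source in Theorem 2.1 may react to the play, but the model may not. A reacting model could copy the means of the adversary in [13]. It would have $\mathcal R=1$, while the distance would be $\Omega(\sqrt T)$.

## 3 Related work

**Distance to calibration.** Qiao and Zheng introduced the idea of cancelling noise by a small bias whose cost is quadratic [19]. They applied it to fair coins. Haghtalab, Qiao, Yang, and Zhao study such gains over truthful reporting and give further examples [10]. The earlier lower bounds [13, 16, 19] use affine witnesses, as ours does. Taking $\kappa=1$ and $\kappa=\lfloor\sqrt T\rfloor$ in Theorem 2.2 recovers their orders. Explicit $O(\sqrt T)$ forecasters appear in [2, 16].

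**Guarantees beyond the worst case.** Huang, Morgenstern, Roth, and Zhang adapt the expected calibration error to piecewise-stationary and drifting means [12]. That loss is larger than calibration distance, and our interest is the range below $\sqrt T$. The rate $V^{2/3}T^{1/3}$ also occurs for the squared error of tracking a sequence of bounded variation [3].

**Borrowed tools.** The noise estimate in Section 6 follows the covariance argument of the self-balancing walk [1], with the dyadic structure used in online interval discrepancy [4]. Inequality (6.1) is the classical energy inequality for the LMS filter [11]. The quantity $\mathcal R$ is a version of the index of resolvability [5]. Exponential weights [7] and lazy updates [15] are standard. Section 7 uses per-bin accounts as in [2, 8, 16], and a search similar to those for pricing against a moving target [17].

## 4 Calibration witnesses

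We use one published comparison. If $p$ takes $n$ distinct values, then [6, Theorem 7.3] and [19, Theorem 2] give
$$
\tfrac12\,\mathrm{smCE}(p,y)\le\mathrm{CalDist}(p,y)\le C\big(\mathrm{smCE}(p,y)+n\big). \tag{4.1}
$$
Smooth calibration error is subadditive over any partition of the rounds, and one round changes it by at most 1.

Define $\psi(u):=(1,\mathbf 1_{[0,u]})$ in the Hilbert space $\mathbb R\times L^2[0,1]$. Every witness satisfies
$$
f(u)=\langle(f(0),f'),\psi(u)\rangle,\qquad\|(f(0),f')\|\le\sqrt2, \tag{4.2}
$$
and $\|\psi(u)-\psi(v)\|^2=|u-v|$.

The next lemma reduces our upper bounds to bounds on smooth calibration error.

**Lemma 4.1 (Rounding).** *Let $\bar p_t\in[0,1]$ be predictable and let $n=\lceil T^{1/3}\rceil$. Obtain $p_t$ by unbiased random rounding of $\bar p_t$ to an adjacent multiple of $1/n$. Against every source,*
$$
\mathbb E\,\mathrm{CalDist}(p,y)\le C\big(\mathbb E\,\mathrm{smCE}(\bar p,y)+T^{1/3}\big).
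$$

*Proof.* Write $\mathbb E'$ for expectation over the coin of round $t$ alone. The linear interpolant $\tilde f$ of a witness $f$ on the grid is again a witness. Since $\mathbb E'p_t=\bar p_t$,
$$
\begin{aligned}
\mathbb E'[f(p_t)(y_t-p_t)]
&=\tilde f(\bar p_t)(y_t-\bar p_t)-\mathbb E'[(f(p_t)-f(\bar p_t))(p_t-\bar p_t)]\\
&\le\tilde f(\bar p_t)(y_t-\bar p_t)+n^{-2}.
\end{aligned}
$$
Given $y_t$, the two possible values of $X_t=\psi(p_t)(y_t-p_t)$ differ by at most $3/\sqrt n$ in norm. Martingale orthogonality gives
$$
\mathbb E\Big\|\sum_t(X_t-\mathbb E'X_t)\Big\|\le3\sqrt{T/n}.
$$
By (4.2), rounding adds at most $T/n^2+3\sqrt{2T/n}$ to the expected smooth error. Now apply (4.1). ∎

We also need a standard estimate for moving averages.

**Lemma 4.2 (Moving average).** *Let $0<\eta\le1$ and $p_{s+1}=p_s+\eta(y_s-p_s)$. The smooth error of the first $t$ rounds is at most $|p_{t+1}-p_1|/\eta+\eta t/2$.*

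*Proof.* If $F'=f$, then $f(p_s)(y_s-p_s)$ is within $\eta/2$ of $(F(p_{s+1})-F(p_s))/\eta$. Sum over $s$. ∎

## 5 The cube-root lower bound

We draw the mean sequence from a prior before play and evaluate one affine witness.

*Proof of Theorem 2.2.* Set
$$
n=\lceil(\kappa T)^{1/3}\rceil,\quad \ell=\lfloor T/n\rfloor,\quad \rho=\frac{\kappa}{8n},\quad J=\frac1{16\sqrt\kappa},\quad \varepsilon=8\rho J .
$$
We have $\kappa\le n\le T$ and $\kappa T\le n^3\le8\kappa T$. Therefore
$$
\rho\le1/8,\qquad\varepsilon\le J,\qquad2^{-12}\le\varepsilon^2\ell\le2^{-8}. \tag{5.1}
$$

*The prior.* Divide the first $n\ell$ rounds into $n$ blocks of length $\ell$, and put $\mu_0=1/2$. We draw signs $s_1,\dots,s_n\in\{-1,0,1\}$ in order. Block $i$ is *active* if $|\mu_{i-1}-1/2|\le1/8$ and fewer than $\kappa$ earlier signs are nonzero. In an active block, $s_i$ takes each of the values $\pm1$ with probability $\rho/2$. In all other cases $s_i=0$.

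The mean in block $i$ is $\mu_{i-1}+\varepsilon s_i$, and we set $\mu_i=\mu_{i-1}+Js_i$. Any leftover rounds have mean $\mu_n$. All means lie in $[1/4,3/4]$.

Each nonzero sign contributes at most two switches and variation at most $J$. There are at most $(2n+1)^\kappa$ sign sequences. Thus the support $\Theta$ of the prior has the stated properties.

*The score of a block.* Use the witness $f(u)=\mu_n-u$. Given the signs and play through block $i$, the conditional mean of $\mu_n$ is $\mu_i$. We may therefore replace $\mu_n$ by $\mu_i$ in the expected score of that block. With $d_t=\mu_{i-1}-p_t$, this score is
$$
\mathbb E\sum_{t\in\text{block }i}(d_t+Js_i)(d_t+\varepsilon s_i). \tag{5.2}
$$
Inactive blocks contribute a nonnegative amount, as do the leftover rounds.

Condition on everything before an active block. Let $\mathbb E_s$ denote expectation given also $s_i=s$, and put $U=\mathbb E_0\sum_td_t^2$. The likelihood ratio of either nonzero sign against sign zero has second moment
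$$
\Big(1+\frac{\varepsilon^2}{\mu_{i-1}(1-\mu_{i-1})}\Big)^{\ell}\le e^{5\varepsilon^2\ell}\le2 .
$$
Cauchy–Schwarz gives $|\mathbb E_{\pm1}\sum_td_t|\le\sqrt{2\ell U}$. Expanding (5.2), the conditional score is at least
$$
\frac U2-\rho(J+\varepsilon)\sqrt{2\ell U}+\rho J\varepsilon\ell
\ \ge\ \rho\ell\big(J\varepsilon-\rho(J+\varepsilon)^2\big)
\ \ge\ \frac{\varepsilon^2\ell}{16}\ \ge\ 2^{-16}.
$$
The first inequality minimizes over $U$, and the others use (5.1).

*Summing the blocks.* Markov's inequality bounds the probability of $\kappa$ nonzero signs by $1/8$. Doob's inequality bounds the probability of $\max_i|\mu_i-1/2|>1/8$ by $64n\rho J^2=1/32$. Each block is thus active with probability at least $1/2$.

It follows that $\mathbb E\,\mathrm{smCE}\ge2^{-17}n$ under the prior. Apply (4.1) and choose a member of $\Theta$ that attains at least the average. ∎

## 6 The cube-root upper bound

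We first show how to correct an accurate hint that is rarely revised. We then construct such a hint from any model.

### 6.1 Correcting a hint

A *hint* is a predictable sequence $h_t\in[0,1]$, with $h_t$ shown to the forecaster before round $t$. It comes with *revision times* $0=\tau_0<\tau_1<\cdots$, which are stopping times announced as they occur. At each revision time $\tau$, there is an $\mathcal F_\tau$-measurable *plan* in $[0,1]^T$. The hint follows this plan until the next revision. The forecaster does not need to see the plan.

The cost of the hint through round $t$ is
$$
K_t:=\#\{i:\tau_i<t\}+\sum_{s\le t}(q_s-h_s)^2 .
$$

**Proposition 6.1 (Correction).** *For $1\le K\le\sqrt T$ there is a deterministic rule with the following guarantee. With probability at least $1-T^{-2}$, every $t$ with $K_t\le K$ satisfies*
$$
\mathrm{smCE}(p_{1:t},y_{1:t})\le C_1(KT)^{1/3}\log^2T,
$$
*where $C_1$ is an absolute constant.*

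The rule is a linear feedback system, whose deterministic properties we record first. Let $\phi_s$ be vectors with $\eta\|\phi_s\|^2\le1$, where $\eta>0$. Define
$$
P_s=I-\eta\phi_s\phi_s^\top,\qquad M_t=P_t\cdots P_1,\qquad a_t(v)=\langle v,v-M_tv\rangle .
$$
For a real sequence $\zeta$, the recursion $w_s=P_sw_{s-1}+\phi_s\zeta_s$ has solution
$$
w_t=M_tw_0+G_t(\zeta),\qquad G_t(\zeta):=\sum_{s\le t}P_t\cdots P_{s+1}\phi_s\zeta_s .
$$

**Lemma 6.2 (Energy estimates).** *For every $v$ and $\zeta$:*

*(a)* $\ \eta\|G_t(\zeta)\|^2+\sum_{s\le t}\big(\eta\langle\phi_s,G_{s-1}(\zeta)\rangle\big)^2\le\sum_{s\le t}\zeta_s^2$.

*(b)* $\ \|M_tv\|\le\|v\|$, $\ \|v-M_tv\|^2\le2a_t(v)$, *and* $\ \sum_{s\le t}\big(\eta\langle\phi_s,M_{s-1}v\rangle\big)^2\le2\eta\,a_t(v)$.

*(c)* $\ \langle v,G_t(\zeta)\rangle=\sum_{s\le t}c_s\zeta_s$, *where the $c_s$ do not depend on $\zeta$ and $\eta\sum_sc_s^2\le\min\{\|v\|^2,2a_t(v)\}$.*

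*Proof.* With $d_s=\eta\langle\phi_s,w_{s-1}\rangle$,
$$
\eta\|w_s\|^2-\eta\|w_{s-1}\|^2=2d_s(\zeta_s-d_s)+\eta\|\phi_s\|^2(\zeta_s-d_s)^2\le\zeta_s^2-d_s^2. \tag{6.1}
$$
Summing with $w_0=0$ gives (a). For (b), sum with $w_0=v$ and $\zeta=0$, and use
$$
\|v-M_tv\|^2+\big(\|v\|^2-\|M_tv\|^2\big)=2a_t(v). \tag{6.2}
$$
In (c), the coefficients are $c_s=\langle\phi_s,P_{s+1}\cdots P_tv\rangle$. Applying (6.1) with $\zeta=0$ to the vectors in reverse order gives $\eta\sum_sc_s^2\le\|v\|^2-\|M_t^\top v\|^2$. Identity (6.2) also holds with $M_t^\top$ in place of $M_t$, which proves (c). ∎

*Proof of Proposition 6.1.* By enlarging $C_1$, we may assume that $T$ exceeds an absolute constant. Let $n$ be the least power of two with $n\ge T$, and set
$$
L=1+\log_2n,\quad B=(KT)^{1/3},\quad\eta=B/T,\quad\gamma=4\sqrt{\log T},\quad\delta=5\gamma\sqrt{\eta LK}.
$$
Then $\eta L\le1$, $K\le B$, and $K/\eta=B^2$. Write $\xi_t=y_t-q_t$ and $\beta_t=q_t-h_t$.

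*The rule.* Call a round *low* if $h_t<\delta$, *high* if it is not low and $h_t>1-\delta$, and *central* otherwise. On the low rounds, run the moving average of Lemma 4.2 starting at 0. On the high rounds, run another starting at 1. Both use rate $\eta$ and ignore revisions.

On a central round, let $u_t=\lfloor nh_t\rfloor/n$. Index coordinates by the half-open dyadic subintervals of $[0,1)$ of length at least $1/n$. Let $\phi_t$ be the indicator vector of the $L$ intervals containing $u_t$. On other rounds put $\phi_t=0$.

For $0\le j<n$, let $e_j$ be the indicator vector of a partition of $[j/n,1)$ into at most $L$ dyadic intervals. On central rounds, $\langle e_j,\phi_t\rangle=\mathbf 1\{u_t\ge j/n\}$. Define
$$
Q=\frac1{12L}\Big(e_0e_0^\top+\frac1n\sum_je_je_j^\top\Big),\qquad\text{so that }\operatorname{tr}Q\le\frac16 .
$$
Start from $x_0=0$. If $\tau$ is the last revision time before round $t$, set
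$$
\epsilon_t=\eta\langle\phi_t,\ Qx_\tau+x_{t-1}-x_\tau\rangle,\qquad x_t=x_{t-1}+\phi_t(y_t-h_t-\epsilon_t). \tag{6.3}
$$
On a central round, announce $h_t$ plus the truncation of $\epsilon_t$ to $[-\delta,\delta]$.

*One period.* Consider the rounds from a revision time $\tau$ to the next one. Start the products in $M_t$ and $G_t$ at round $\tau+1$, and put $g=Qx_\tau$. By (6.3),
$$
g+x_t-x_\tau=M_tg+G_t(\beta)+G_t(\xi). \tag{6.4}
$$
The plan determines all the $\phi_s$ of this period, so the coefficients in Lemma 6.2(c) are $\mathcal F_\tau$-measurable. Azuma's inequality then gives, for all periods and all their rounds,
$$
\begin{gathered}
|\langle g,G_t(\xi)\rangle|\le\gamma\sqrt{2a_t(g)/\eta},\qquad G_t(\xi)^\top QG_t(\xi)\le\frac{\gamma^2}{6\eta},\\
|\langle\phi_t,G_{t-1}(\xi)\rangle|\le\gamma\sqrt{L/\eta}.
\end{gathered}\tag{6.5}
$$
Appendix A.1 constructs an event of probability at least $1-T^{-2}$ on which (6.5) and two further estimates used below hold. We work on that event.

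Let $z=x_t-x_\tau$, $a=a_t(g)$, and $D=\sum_{\tau<s\le t}\beta_s^2$. From (6.4), (6.5), and Lemma 6.2,
$$
2\langle g,z\rangle\le-2a+2\sqrt{2a/\eta}\,(\sqrt D+\gamma),\qquad z^\top Qz\le a+\frac{D+\gamma^2}{2\eta}.
$$
The two left sides sum to $x_t^\top Qx_t-x_\tau^\top Qx_\tau$. Young's inequality therefore gives
$$
x_t^\top Qx_t-x_\tau^\top Qx_\tau\le-\frac a2+\frac{9(D+\gamma^2)}\eta. \tag{6.6}
$$
This holds at every round of the period, so it holds whenever the next revision occurs.

*Summing the periods.* Fix $t$ with $K_t\le K$. Let $A$ be the sum of the final values of $a$ over the periods up to $t$. Then (6.6) yields
$$
x_t^\top Qx_t+A/2\le9\gamma^2K/\eta. \tag{6.7}
$$
The same bound holds at earlier times. In particular, $\|g\|^2\le x_\tau^\top Qx_\tau\le9\gamma^2K/\eta$ in each period.

Equation (6.4) splits $\epsilon_s$ into three terms. Bounding them by Lemma 6.2(b), Lemma 6.2(a), and (6.5), respectively, gives
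$$
|\epsilon_s|\le\sqrt{\eta L}\,(3\gamma\sqrt K+\sqrt K+\gamma)\le\delta\qquad(s\le t),
$$
$$
\sum_{s\le t}\epsilon_s^2\le3(2\eta A+K+\eta L\gamma^2T)\le CB\log^2T. \tag{6.8}
$$
Thus no truncation occurs through round $t$.

*Central rounds.* For any witness $f$,
$$
f(p_s)(y_s-p_s)=f(u_s)(y_s-p_s)+\big(f(p_s)-f(u_s)\big)\xi_s+\big(f(p_s)-f(u_s)\big)(\beta_s-\epsilon_s).
$$
We sum each term over the central rounds $s\le t$. Writing $f(u_s)$ as $f(0)$ plus its increments along the grid bounds the first sum by
$$
|\langle e_0,x_t\rangle|+\frac1n\sum_j|\langle e_j,x_t\rangle|\le\sqrt{24L\,x_t^\top Qx_t}\le CB\log T .
$$
By Appendix A.1 and (4.2), the second sum is at most $\gamma\sqrt{2(T\delta+1)}\le CB\log T$. The third is at most
$$
\sum_s(|\epsilon_s|+1/T)(|\beta_s|+|\epsilon_s|)\le CB\log^2T,
$$
by (6.8).

*Low and high rounds.* The moving average on the low rounds is a weighted sum of their outcomes $y_s=h_s+\beta_s+\xi_s$. Its weights sum to at most 1, and their squares sum to at most $\eta$. By Cauchy–Schwarz and Appendix A.1, it is at most
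$$
\delta+\sqrt{\eta K}+\gamma\sqrt\eta\le2\delta .
$$
Lemma 4.2 bounds the error of these rounds by $2\delta/\eta+\eta T/2\le CB\log T$. The high rounds are symmetric. Subadditivity completes the proof. ∎

### 6.2 Hints with few revisions

Ordinary exponential weights would revise the hint in every round. We freeze the weights and use their median, which stays accurate until they have moved substantially.

**Lemma 6.3 (Lazy hints).** *From any model, the forecaster can compute a hint with $\mathbb EK_T\le C\mathcal R$ against every source.*

*Proof.* Let $\pi_t(\theta)\propto\pi(\theta)\exp\big(-\frac18\sum_{s\le t}(y_s-\theta_s)^2\big)$. At a revision time $\tau$, freeze $\sigma=\pi_\tau$. The plan assigns to each round $t$ the least $\sigma$-median of $\theta_t$. Revise at the first $t>\tau$ for which
$$
\Phi(\pi_t,\sigma):=\sum_\theta\frac{(\pi_t(\theta)-\sigma(\theta))^2}{\pi_t(\theta)+\sigma(\theta)}\ge\frac18 .
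$$
We bound both parts of $K_T$ in terms of $v_t:=\sum_\theta\pi_{t-1}(\theta)(\theta_t-q_t)^2$.

*The total of $v_t$.* Put $X_t(\theta)=(y_t-\theta_t)^2-(y_t-q_t)^2$. Then
$$
|X_t|\le\min\{1,2|\theta_t-q_t|\},\qquad\mathbb E[X_t\mid\mathcal F_{t-1}]=(\theta_t-q_t)^2. \tag{6.9}
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E[e^{-X_t/8}\mid\mathcal F_{t-1}]\le1-\tfrac1{16}(\theta_t-q_t)^2,\qquad\mathbb E[e^{X_t/8}\mid\mathcal F_{t-1}]\le e^{3(\theta_t-q_t)^2/16}.
$$
Let $Z_t=\sum_\theta\pi(\theta)\exp(-\sum_{s\le t}X_s(\theta)/8)$. The first inequality gives $\mathbb E\log(Z_t/Z_{t-1})\le-\mathbb Ev_t/16$. The second shows that
$$
W:=\sum_\theta\pi(\theta)\exp\sum_t\Big(\frac{X_t(\theta)}8-\frac3{16}(\theta_t-q_t)^2\Big)
$$
has expectation at most 1, so $\mathbb E\log W\le0$. Keeping one term of $Z_T$ and of $W$ shows that, for every $\theta$,
$$
-\log Z_T\le\log W+2\log\frac1{\pi(\theta)}+\frac3{16}\sum_t(\theta_t-q_t)^2 .
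$$
Minimizing over $\theta$ and taking expectations gives $\mathbb E\sum_tv_t\le32\mathcal R$.

*Accuracy.* Before each round, $\Phi(\pi_{t-1},\sigma)<1/8$. By Cauchy–Schwarz, $\pi_{t-1}$ and $\sigma$ then differ by at most $1/4$ on every set. The set of $\theta$ with $|\theta_t-q_t|\ge|h_t-q_t|$ has $\sigma$-mass at least $1/2$, and hence $\pi_{t-1}$-mass at least $1/4$. Therefore $(h_t-q_t)^2\le4v_t$.

*Revisions.* For the $\sigma$ in force during round $t$, the calculation in Appendix A.2 gives
$$
\mathbb E[\Phi(\pi_t,\sigma)-\Phi(\pi_{t-1},\sigma)\mid\mathcal F_{t-1}]\le Cv_t. \tag{6.10}
$$
These increments total at least $1/8$ in each completed period and at least 0 in the last one. The expected number of completed periods is thus at most $C\,\mathbb E\sum_tv_t$. ∎

*Proof of Theorem 2.1.* Use the hint of Lemma 6.3 throughout. Run Proposition 6.1 in stages with $K=1,2,4,\dots$. End a stage when the smooth error of its own rounds exceeds $C_1(KT)^{1/3}\log^2T$. Once $K>\sqrt T$, use a moving average with rate $T^{-1/2}$, whose error is at most $2\sqrt T$.

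Each stage starts at a stopping time and treats the current plan as its first plan. The hint's cost within a stage is therefore at most $K_T$. With probability at least $1-1/T$, no stage with $K\ge K_T$ ends before the horizon. On that event, the final moving average is reached only if $K_T>\sqrt T/2$, and a geometric sum bounds the total smooth error by $C(K_TT)^{1/3}\log^2T$.

The error never exceeds $T$. Jensen's inequality and Lemma 6.3 thus bound its expectation by $C(T\mathcal R)^{1/3}\log^2T$. Finally, announce these forecasts rounded as in Lemma 4.1. ∎

## 7 Removing knowledge of the model

We first assume that the parameters $b$ and $m$ in (2.2) are known. The comparator $r$ appears only in the analysis.

**Proposition 7.1.** *Given $b\ge1$ and an integer $m\ge1$, there is a deterministic forecaster with the following property. If $r$ satisfies (2.3) and $\Lambda=\sum_t\min\{|r_{t+1}-r_t|,1/m\}$, then every prefix has smooth error at most $C_2\,b(m+\Lambda)\log T$, for an absolute constant $C_2$.*

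*Proof.* Put $w=1/m$, $a=b+2$, and $H=2a(\lceil\log_2T\rceil+6)$. The state consists of a pointer $j$, accounts $A_0,\dots,A_m$, and a *carry* $Z$. Initially $j=Z=0$, $A_0=H$, and the other accounts are zero. Every residual $y_t-p_t$ is added to $Z$.

To *play* $x$ is to forecast the point of $[0,1]$ nearest to $x$. Time is divided into blocks, each playing one value. Every completed block will have total residual greater than $b$ in absolute value, and we call its sign the *answer*. By (2.3):

(∗) A positive answer at $x$ implies that $x<1$ and that $r_t>x$ somewhere in the block. A negative answer implies that $x>0$ and that $r_t<x$ somewhere in the block.

The forecaster alternates searches and sweeps, beginning with a search.

*Search.* Its window is $[(j-1)w,(j+2)w]$, and its initial bracket is $[jw,(j+1)w]$. Let $Z^\circ$ be the carry at its start. The *level* $\lambda$ is the sum of the answers received since then. A *query* at $x$ is a block that plays $x$ until $|Z-Z^\circ-\lambda a|\ge a$.

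The search repeats the following phase, which starts at level zero.

1. Let $c$ be the midpoint of the bracket, and let $g$ be the larger of its length and $w/T$. Query $c$, and call the answer $s$.
2. Let $c_i$ be the point of the window nearest to $c+\frac34sg\,2^i$, for $i\ge0$. Query $c_0$. After each answer $s$, advance to the next $c_i$. After each answer $-s$, repeat the same query.
3. If an endpoint of the window receives answer $s$, end the search with direction $s$.
4. If the level returns to zero, end the phase. The new bracket joins the last query point to its predecessor in the list $c,c_0,c_1,\dots$.

*Sweep.* After direction $+1$, play $(j+1)w$ until $A_{j+1}+Z\ge H$ or $Z\le-a$. In the first case, add $Z$ to $A_{j+1}$, reset $Z$ to zero, increase $j$ by one, and repeat. In the second case, start a new search.

After direction $-1$, play $jw$ until $A_j+Z\le0$ or $Z\ge a$. In the first case, add $Z$ to $A_j$, reset $Z$ to zero, decrease $j$ by one, and repeat. In the second case, start a new search.

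*Invariants.* Each query starts with $|Z-Z^\circ-\lambda a|\le1$, so its residual exceeds $b$ in absolute value. Each search starts with $|Z^\circ|\le a+1$, and a phase has at most $\lceil\log_2T\rceil+4$ answers equal to $s$. Hence $|Z|\le H/2$ during a search. A search ends with $s\lambda\ge2$, and therefore with $sZ>0$.

By induction, $A_i\in[H,H+1]$ for $i\le j$ and $A_i\in[-1,0]$ for $i>j$. It follows that completed sweep blocks also have residual greater than $b$ in absolute value, and that $|Z|\le H+2$ at all times. By (∗), the pointer stays in $\{0,\dots,m-1\}$, and $A_0,A_m$ never change.

*Reduction to movement.* Let $Z_t$ be the carry after round $t$ and any reset. Summation by parts gives, for a prefix of length $n$ and its final accounts,
$$
\sum_{t\le n}f(p_t)(y_t-p_t)=\sum_{0<i<m}f(iw)A_i+f(p_n)Z_n+\sum_{t<n}Z_t\big(f(p_t)-f(p_{t+1})\big). \tag{7.1}
$$
Moves within a sweep occur with zero carry. It therefore suffices to show that all other moves have total length at most $C(1+\Lambda)$. We repeatedly use the fact that a stretch of rounds over which $r$ changes by at least $d$ contributes at least $\min\{d,w\}$ to $\Lambda$.

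*The number of searches.* Consider a completed search other than the first. By (∗), the two blocks preceding it contain a round with $r_t>jw$ and a round with $r_t<(j+1)w$. Its last block contains a round with $r_t$ outside the window. The search and those two blocks thus contribute at least $w$ to $\Lambda$. Each round belongs to at most two such stretches, so there are at most $2+2\Lambda/w$ searches.

*Movement within searches.* For a completed phase, let $d$ be the largest distance from $c$ at which answer $s$ was received. Either $d=0$ or $\frac34g\le d\le3w$. The forecast moves by at most $2g+4d$, including its move to the next midpoint. The next value of $g$ is at most $\frac34g+d+w/T$.

There are at most $T$ phases, so the completed phases of one search satisfy $\sum g\le4(2w+\sum d)$. Entering the search, leaving it, and any unfinished phase add $O(w)$. The search therefore accounts for movement at most $C(w+\sum d)$.

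The first phase has $d\le3w$. Consider a later phase with $d>0$ and, by symmetry, $s=+1$. The upper endpoint of its bracket received a negative answer in the previous phase. That phase contains a round with $r_t<c+g/2\le c+2d/3$, while the current one contains a round with $r_t>c+d$. The two phases together contribute at least $d/3$ to $\Lambda$.

Summed over all searches, these later phases have $\sum d\le6\Lambda$. With the bound on the number of searches, the total movement is at most $C(1+\Lambda)$. Equation (7.1) finishes the proof. ∎

*Proof of Theorem 2.3.* For $G=1,2,4,\dots$, try each power of two $b\le G$ in turn, with $m=G/b$. Each trial restarts Proposition 7.1 on the remaining rounds. It ends when its own smooth error exceeds $2C_2G\log T$.

Choose $(b,m,r)$ within a factor two of the infimum in (2.2), and round $b$ up to a power of two $b'$. If $G\ge4\Gamma(y)$, then $G/b'\ge m$. The trial $(G,b')$ therefore has error at most $2C_2G\log T$, because (2.3) passes to the remaining rounds. This trial never ends.

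Thus every trial has $G\le8\Gamma(y)$. There are $1+\log_2G=O(\log T)$ trials for each $G$, and subadditivity gives the claim. ∎

*Proof of Corollary 2.4.* The upper bound in (i) follows from Theorem 2.1 with the uniform prior and the $O(\sqrt T)$ forecaster of [2]. The lower bounds in (i) and (ii) follow from Theorem 2.2 with, respectively,
$$
\kappa=\Big\lfloor\min\Big\{\frac{\log N}{\log(3T)},\sqrt T\Big\}\Big\rfloor\qquad\text{and}\qquad\kappa=\big\lfloor\min\{k/2,V^2,\sqrt T\}\big\rfloor .
$$

For the upper bound in (ii), round the forecaster of Theorem 2.3 as in Lemma 4.1. Let $K=\min\{k,V^2\}$. Since $\Gamma(y)\le2\sqrt T+1$, we may assume $K\le\sqrt T$.

Put $\ell=\lceil(T^2/K)^{1/3}\rceil$ and $b_0=C\sqrt{\ell\log T}$. By Azuma's inequality, with probability at least $1-1/T$, the sum of $y_t-q_t$ over every interval of length at most $\ell$ has absolute value at most $b_0$.

On this event, divide time into blocks of length $\ell$. Let $r_t$ be $q_t$ plus the average of $y-q$ over its block, and let $r_t=q_t$ on a final incomplete block. Then (2.3) holds with $b=4b_0$, and $r-q$ has total variation at most $2Tb_0/\ell^2$. For $m=\lceil\sqrt K\rceil$,
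$$
\sum_t\min\{|q_{t+1}-q_t|,1/m\}\le\min\{k/m,V\}\le\sqrt K .
$$
Consequently $\Gamma(y)\le Cb_0(\sqrt K+Tb_0/\ell^2)\le C(KT)^{1/3}\log T$. Theorem 2.3 and Lemma 4.1 complete the proof. ∎

## 8 Discussion and open directions

Up to logarithms, forcing calibration distance $D$ requires complexity $D^3/T$, and this much suffices for $T^{1/3}\le D\le\sqrt T$. The square-root lower bound of [13, 16] therefore needs about $\sqrt T$ changes of the outcome probability, whichever adversary is used.

Our upper and lower bounds differ by logarithmic factors. Theorem 2.1 is tight for the hardest model of each size, but not for every model: on bounded-variation classes, Theorem 2.3 improves on the covering bound. A characterization of the optimal rate for each individual model remains open. The forecaster of Theorem 2.1 also keeps one weight for each member of $\Theta$, and we do not know whether a regression oracle can replace these weights.

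## A Deferred upper-bound details

### A.1 The concentration event in Proposition 6.1

We use Azuma's inequality in its Hilbert-space form [18]. If a martingale starts at zero and its increments have norms at most $c_s$, then its maximal norm exceeds $\gamma(\sum_sc_s^2)^{1/2}$ with probability at most $2e^{-\gamma^2/2}=2T^{-8}$. We apply this to three families of sums.

First, fix deterministic times $\tau<t$ and condition on $\mathcal F_\tau$, on the event that $\tau$ is a revision time. Compute $\phi_s$ and $G_t$ from the plan made at $\tau$, as though it were never revised. Apply the inequality to $\langle v,G_t(\xi)\rangle$, where $v$ is $g$, the planned vector $\phi_{t+1}$, or a member of an orthonormal eigenbasis of $Q$.

There are at most $4T+2$ such vectors, and in each case the coefficients are $\mathcal F_\tau$-measurable. The planned and actual quantities agree throughout the period. Lemma 6.2(c) and $\operatorname{tr}Q\le1/6$ now give (6.5).

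Second, consider the martingale $\sum_s(\psi(p_s)-\psi(u_s))\xi_s$ over the central rounds. Because of the truncation, its increments have norm at most $\sqrt{\delta+1/T}$. Its norm therefore stays below $\gamma\sqrt{T\delta+1}$ outside one exceptional event.

Third, whether a round is low is predictable. The values of $\xi$ on successive low rounds, padded with zeros, thus form a martingale difference sequence. For each $j\le T$, apply the inequality with the weights $\eta(1-\eta)^{j-i}$, $i\le j$. This bounds the noise in the moving average by $\gamma\sqrt\eta$. The same argument applies to the high rounds.

There are at most $8T^3$ exceptional events in all. Their total probability is at most $16T^{-5}\le T^{-2}$ for $T\ge3$.

### A.2 Proof of (6.10)

Write $\pi_t=\pi_{t-1}(1+\Delta)$ and $X=X_t$. A bar denotes the average over $\theta\sim\pi_{t-1}$. Since $|X|\le1$,
$$
\Delta=\frac{e^{-X/8}}{\overline{e^{-X/8}}}-1=\frac{\overline X-X}8+O\big(X^2+\overline{X^2}\big),\qquad|\Delta|\le\frac12 .
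$$
Together with (6.9), this gives, for each $\theta$,
$$
\big|\mathbb E[\Delta\mid\mathcal F_{t-1}]\big|+\mathbb E[\Delta^2\mid\mathcal F_{t-1}]\le C\big((\theta_t-q_t)^2+v_t\big).
$$
We have $\Phi(\pi_t,\sigma)=\sum_\theta\sigma(\theta)\,\chi(\pi_t(\theta)/\sigma(\theta))$, where $\chi(x)=(x-1)^2/(x+1)$. For $x\ge0$, this function satisfies $|\chi'(x)|\le3$ and $\chi''(x)=8/(1+x)^3$. Taylor's theorem gives
$$
\chi(x(1+\Delta))-\chi(x)\le x\chi'(x)\Delta+8x\Delta^2 .
$$
Set $x=\pi_{t-1}(\theta)/\sigma(\theta)$, multiply by $\sigma(\theta)$, and take conditional expectations. Summing over $\theta$ bounds the expected increment by
$$
C\sum_\theta\pi_{t-1}(\theta)\big((\theta_t-q_t)^2+v_t\big)=2Cv_t .\qquad∎
$$
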